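# Summing Alternating Projections with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** One fixed pattern of delays makes an asynchronous method with two oblique projections converge whenever any pattern does. More precisely:

*There are integers $0\le a(n)<n$, tending to infinity, with the following property. Let $A,B$ be bounded linear idempotents on a Banach space $X$. The iteration*

$$x_n:=\tfrac12Bx_{n-1}+\tfrac12Ax_{a(n)},\qquad \forall n\ge2,$$

*converges in norm for all $x_0,x_1\in X$ if and only if $tI-AB$ is invertible for every $t>1$ and $(t-1)(tI-AB)^{-1}$ converges strongly as $t\downarrow1$. If this condition fails, then no choice of indices tending to infinity, in either term, gives even weak convergence for all starting points.*

Delays of size $O(n^\gamma)$ with $\gamma<1$ cannot achieve this, even in Hilbert space. The proof combines positivity properties of two families of polynomials with Euler's polygon method.

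## 1. Introduction

SETTING. Our standing assumptions are:

- $X$ is a real or complex Banach space;
- $A,B$ are bounded linear idempotents on $X$, with ranges $U,V$;
- $T:U\to U$ is the restriction of $AB$ to $U$.

(Thus $A$ and $B$ are *oblique projections*, and their norms may be large.) Von Neumann's method of alternating projections amounts to iterating $T$. Our starting point is a delayed version of it.

**Fact 1 (Bauschke and Corless [2])** Let $X$ be a Hilbert space, and let $A,B,C$ be the orthogonal projections onto $U$, $V$, $U\cap V$. Then the iteration $x_n:=\frac12Bx_{n-1}+\frac12Ax_{n-2}$ converges in norm to $C(\frac13x_0+\frac23x_1)$.

Two features of [2] prompt the present paper:

- the proof shows that the delay acts as a *summation method*, since the iterates are Toeplitz transforms of von Neumann's sequences;
- Remark 12 of [2] proposes replacing the orthogonal projections by *idempotents*.

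For idempotents, von Neumann's sequences can grow exponentially, so the strength of the summation method matters. That strength depends on the delays. Example 13 gives two $2\times2$ idempotents for which the constant delays 1 and 2 both lead to divergence, while using them in turn leads to convergence.

Call $(a(n),b(n))_{n\ge2}$ a *schedule* if $a(n),b(n)\in\{0,\dots,n-1\}$ and both sequences tend to infinity. The *delays* are $n-a(n)$ and $n-b(n)$. We study

$$\boxed{x_0,x_1\in X.\qquad x_n:=\tfrac12Bx_{b(n)}+\tfrac12Ax_{a(n)},\quad\forall n\ge2,}$$

and ask: *is there a strongest schedule, and which pairs of idempotents can it handle?*

The answer involves Abel summation. We call $T$ *Abel bounded* if $tI-T$ is invertible for all $t>1$ and

$$\sup_{t>1}\,(t-1)\|(tI-T)^{-1}\|<\infty.$$

We call $T$ *Abel ergodic* if, in addition, $(t-1)(tI-T)^{-1}$ converges strongly as $t\downarrow1$. (By the uniform boundedness principle, invertibility and strong convergence already imply the bound.) The spectral radius of $T$ is not restricted. Either property holds for $T$ exactly when it holds for $AB$, because $(tI-AB)^{-1}=t^{-1}(I+(tI-T)^{-1}AB)$ and $(tI-T)^{-1}$ is the restriction of $(tI-AB)^{-1}$ to $U$.

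Theorem 9 shows that some schedule converges for all starting points exactly when $T$ is Abel ergodic, and that one schedule serves all such pairs in all Banach spaces. This is an existence theorem: the schedule is far too slow for computation.

The theory begun by Chazan and Miranker [4] seeks convergence under every admissible schedule; see [8, 12] for paracontractions and nonexpansive maps with bounded delays. Results on undelayed projections in Banach spaces typically assume norm one [1], or bounds on norms and angles [14]. Wolfson-Pou and Chow [16] showed that asynchronous Jacobi can converge when synchronous Jacobi does not. In control theory, averages of delayed states are used to stabilize equilibria [6], and real multipliers greater than 1 are a known obstruction [15].

The closest results on summation allow the coefficients to be chosen. The methods of Mittag-Leffler and Lindelöf sum the geometric series in the plane slit along $[1,\infty)$ [11], and semi-iterative methods exploit similar ideas when 1 is not in the spectrum [7]. Simpler averaging procedures stop at a half-plane. The classical Mann iteration of a matrix is stable exactly when the spectrum lies in $\operatorname{Re}z<1$ [9, Corollary 5.6], and operator-norm convergence of the powers of all Abel means forces the spectrum into $\operatorname{Re}z\le1$ [13]. Here the coefficients are fixed at $\frac12,\frac12$, and the spectrum may accumulate at 1 from the right of that half-plane. We know of no earlier universal schedule or exact criterion of this kind.

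Section 2 contains the combinatorics. In Section 3 we build Abel means out of delays, and in Section 4 we prove the main result. Section 5 gives examples and a lower bound on the delays.

## 2. The combinatorial part: two families of polynomials

A *probability polynomial* has nonnegative coefficients that add up to 1. Given a schedule, set $p_0=p_1=q_0=q_1:=1$ and

$$p_n:=\tfrac12p_{a(n)}+\tfrac z2\,q_{b(n)},\qquad q_n:=\tfrac12p_{a(n)}+\tfrac12q_{b(n)},\qquad\forall n\ge2.\tag{1}$$

An induction using $A^2=A$ and $B^2=B$ gives the following.

**Observation 2** Both $p_n$ and $q_n$ are probability polynomials of degree at most $n$, and $q_n$ is a convex combination of $p_0,\dots,p_n$. If $x_0=x_1=u\in U$, then

$$Ax_n=p_n(T)u\quad\text{and}\quad Bx_n=Bq_n(T)u.$$

The next result will limit what any schedule can do.

**Theorem 3** Let $t>1$. For every schedule,

(i) $p_n(t)\to\infty$;

(ii) $p_n(z)-p_n(t)=(z-t)r_n(z)$, where $r_n$ is a nonnegative linear combination of $p_0,\dots,p_n$.

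**Proof.** (i) Put $\ell:=\liminf p_n(t)$ and $\ell':=\liminf q_n(t)$. Both lie in $[1,\infty]$. Since $a(n),b(n)\to\infty$, (1) gives

$$\ell\ge\tfrac12\ell+\tfrac t2\ell',\qquad \ell'\ge\tfrac12\ell+\tfrac12\ell'.$$

If $\ell$ were finite, the first inequality would give $t\ell'\le\ell$, and then the second would give $\ell\le\ell'$. This is impossible.

(ii) The linear map $\partial p:=(p(z)-p(t))/(z-t)$ satisfies $\partial1=0$ and $\partial(zq)=q+t\,\partial q$. Hence

$$\partial p_n=\tfrac12\partial p_{a(n)}+\tfrac12q_{b(n)}+\tfrac t2\partial q_{b(n)},\qquad \partial q_n=\tfrac12\partial p_{a(n)}+\tfrac12\partial q_{b(n)}.$$

By induction and Observation 2, both are nonnegative combinations of $p_0,\dots,p_n$. □

The second family will be used to construct a schedule. Fix $h\in(0,1)$ and an integer $m\ge1$. Define

$$P_0:=z,\qquad F_i:=1-h+hP_i,\qquad P_{i+1}:=P_iF_i.$$

For $S\subseteq\{0,\dots,m-1\}$, put $F_S:=\prod_{i\in S}F_i$. These are probability polynomials, and $P_i=zF_{\{0,\dots,i-1\}}$ has degree $2^i$.

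The recursion is Euler's method for $P'=P^2-P$, $P(0)=z$. The exact solution at time $\log\rho$ is $z/(z+\rho(1-z))$. (The use of Euler polygons for analytic continuation goes back to Picard and Painlevé.)

We evaluate $P_m$ by Horner's scheme, which takes the form of Halpern's iteration [10]. We need to control every intermediate stage.

**Theorem 4** Let $J:=2^m$. There are $\theta_1,\dots,\theta_J\in[0,1]$ such that the polynomials

$$Y_0:=1,\qquad Y_j:=z\big(1-\theta_j+\theta_jY_{j-1}\big)$$

have the following properties: $Y_J=P_m$, and each of $Y_1,\dots,Y_J$ is a convex combination of the polynomials $zF_S$.

**Proof.** Let $\mathcal C$ be the set of nonnegative combinations of the $F_S$, and put $\sigma p:=(p(z)-p(0))/z$. We claim that $\sigma\mathcal C\subseteq\mathcal C$. Clearly $\sigma F_\emptyset=0$. If $S\ne\emptyset$, put

$$i:=\min S,\qquad S':=S\setminus\{i\},\qquad S'':=S'\cup\{0,\dots,i-1\}.$$

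Then $F_S=(1-h)F_{S'}+hzF_{S''}$, so that $\sigma F_S=(1-h)\sigma F_{S'}+hF_{S''}$. The claim follows by induction on $|S|$.

The polynomial $W:=P_m/z$ belongs to $\mathcal C$ and has degree $J-1$. Hence

$$W_l:=\frac{\sigma^lW}{(\sigma^lW)(1)},\qquad 0\le l\le J-1,$$

is a probability polynomial in $\mathcal C$. As $F_S(1)=1$, it is a convex combination of the $F_S$. Moreover $W_{J-1}=1$, and

$$W_l=W_l(0)+(1-W_l(0))\,zW_{l+1},\qquad 0\le l\le J-2.$$

So we may take $\theta_j:=1-W_{J-j}(0)$, which gives $Y_j=zW_{J-j}$ for $1\le j\le J$. □

For instance, if $h=\frac12$ and $m=2$, then

$$P_2=\tfrac14z+\tfrac38z^2+\tfrac14z^3+\tfrac18z^4,\qquad(\theta_1,\dots,\theta_4)=(0,\tfrac13,\tfrac12,\tfrac34),$$

and $Y_2=\frac23z+\frac13z^2=\frac13zF_\emptyset+\frac23zF_{\{0\}}$.

## 3. The analytic part: Abel means from delays

Suppose $T$ is Abel bounded. For $\rho\ge1$, put

$$E_\rho:=T+\rho(I-T),\qquad Z_\rho:=TE_\rho^{-1}.$$

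These operators commute, and $Z_1=T$. Formally, $Z_\rho=(1-s)(T+sT^2+s^2T^3+\cdots)$ with $s=1-1/\rho$. For $\rho>1$ and $t=\rho/(\rho-1)$,

$$Z_\rho=(t-1)T(tI-T)^{-1}=t(t-1)(tI-T)^{-1}-(t-1)I.$$

Thus $K(T):=\sup_{\rho\ge1}\|Z_\rho\|$ is finite, and $T$ is Abel ergodic exactly when $Z_\rho$ converges strongly as $\rho\to\infty$. Every $Z_\rho$ fixes each point of $\ker(I-T)$.

The following fact is standard; compare [5, Section 5]. We include the proof because we make no assumption on the spectral radius.

**Fact 5** An Abel bounded $T$ is Abel ergodic if and only if

$$U=\ker(I-T)+\overline{\operatorname{ran}}\,(I-T).$$

This is automatic when $U$ is reflexive. The strong limit $Q$ of $Z_\rho$ is then a bounded projection onto $\ker(I-T)$.

**Proof.** We have $Z_\rho(I-T)=\rho^{-1}T(I-Z_\rho)$, which tends to 0 in norm. So $Z_\rho\to0$ strongly on $\overline{\operatorname{ran}}(I-T)$, and the decomposition implies convergence to a projection onto $\ker(I-T)$.

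Conversely, let $v$ be a weak cluster point of $Z_\rho u$ as $\rho\to\infty$. One exists if $T$ is Abel ergodic or $U$ is reflexive. The same identity gives $Tv=v$. Since $u-Z_\rho u=\rho(I-T)E_\rho^{-1}u$, we also have $u-v\in\overline{\operatorname{ran}}(I-T)$. □

Write $\mathcal Z$ for the convex hull of $\{I\}\cup\{Z_\lambda:\lambda\ge1\}$.

**Lemma 6** Let $k\ge1$, $\rho>1$ and $\varepsilon>0$. There are $m$ and $h$, depending only on $k,\rho,\varepsilon$, such that for every Abel bounded $T$ with $K(T)\le k$,

(i) $\|P_m(T)-Z_\rho\|\le\varepsilon$;

(ii) every $TF_S(T)$ lies within $\varepsilon$ of an element of $\mathcal Z$.

**Proof.** Let $m$ be large and put $h:=1-\rho^{-1/m}$, so that $mh\le\log\rho$. Set

$$\lambda_i:=(1-h)^{-i},\qquad\hat P_i:=Z_{\lambda_i},\qquad\hat F_i:=E_{\lambda_i}E_{\lambda_{i+1}}^{-1},\qquad\hat F_S:=\prod_{i\in S}\hat F_i.$$

Then $\hat P_0=T$ and $\hat P_m=Z_\rho$. Since $E_{\lambda_i}=(1-h)E_{\lambda_{i+1}}+hT$,

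$$\hat F_i=(1-h)I+h\hat P_{i+1},\qquad \hat P_{i+1}=\hat P_i\hat F_i.\tag{2}$$

We first show that $T\hat F_S\in\mathcal Z$. (This is the classical fact that a rational function with interlacing zeros and poles has residues of one sign.) If $1\le\lambda\le\lambda_i$, write $\lambda_i=\alpha\lambda+(1-\alpha)\lambda_{i+1}$ with $\alpha\in[0,1]$. Then $E_{\lambda_i}=\alpha E_\lambda+(1-\alpha)E_{\lambda_{i+1}}$, whence

$$Z_\lambda\hat F_i=\alpha Z_{\lambda_{i+1}}+(1-\alpha)Z_\lambda.$$

Multiply $T=Z_1$ by the factors $\hat F_i$, $i\in S$, in increasing order of $i$. After the factor $\hat F_i$, the product is a convex combination of operators $Z_\lambda$ with $\lambda\le\lambda_{i+1}$. Thus $T\hat F_S\in\mathcal Z$.

Next, (2) gives

$$\|\hat P_{i+1}-\hat P_i\|=h\|\hat P_i(\hat P_{i+1}-I)\|\le2k^2h$$

and

$$\hat P_{i+1}=(1-h)\hat P_i+h\hat P_i^2+h\hat P_i(\hat P_{i+1}-\hat P_i).$$

Let $e_i:=\|P_i(T)-\hat P_i\|$, so that $e_0=0$. If $e_i\le1$, then $\|P_i(T)^2-\hat P_i^2\|\le(2k+1)e_i$, and therefore

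$$e_{i+1}\le(1+2kh)e_i+2k^3h^2.$$

Take $m$ so large that $k^2\rho^{2k}h\le1$. By induction,

$$e_i\le k^2h\big((1+2kh)^i-1\big)\le k^2\rho^{2k}h\le1,\qquad 0\le i\le m.$$

For $i<m$, it follows that

$$\|F_i(T)-\hat F_i\|=h\|P_i(T)-\hat P_{i+1}\|\le3k^2\rho^{2k}h^2,$$

and that $F_i(T)$ and $\hat F_i$ have norms at most $1+kh$. Exchanging the factors one at a time, we obtain

$$\|TF_S(T)-T\hat F_S\|\le k\cdot m\cdot3k^2\rho^{2k}h^2\,(1+kh)^m\le3k^3\rho^{3k}h\log\rho.$$

The right side tends to 0 as $m\to\infty$. This proves (ii), and the choice $S=\{0,\dots,m-1\}$ proves (i). □

We now imitate one Halpern step using only the weights $\frac12,\frac12$. The idea is to spell out the binary digits of the desired weight through the choice of delays.

Let $\theta\in[0,1]$ and $L\ge1$. Choose $\beta_1,\dots,\beta_L\in\{0,1\}$ such that $\theta':=\sum_l\beta_l2^{-l}$ satisfies $0\le\theta-\theta'\le2^{-L}$. Suppose the iterates are known up to time $n_0$, and fix an *anchor* $N$ with $1\le N\le n_0$. Put $n_r:=n_0+r(L+1)$. The *$\theta$-block* continues the schedule up to time $n_L$ by $b(n):=n-1$ and

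$$a(n_r-l):=\begin{cases}n_0,&\beta_l=1,\\ N,&\beta_l=0,\end{cases}\qquad a(n_r):=n_{r-1},\qquad 1\le r,l\le L.$$

**Lemma 7** Suppose $k\ge1$, $\|A\|,\|B\|\le k$ and $2^L\ge2k^2$. Put

$$u:=Ax_N,\qquad y:=Ax_{n_0},\qquad w:=(1-\theta)u+\theta y,\qquad \mu:=\max\{\|x_N\|,\|x_{n_0}\|\}.$$

Then the iterates of the $\theta$-block satisfy

(i) $\|x_{n_L}\|\le2k^3\mu$;

(ii) $\|Ax_{n_r}-2^{-r}y-(1-2^{-r})Tw\|\le3k^52^{-L}\mu$ for $0\le r\le L$;

(iii) $\|Ax_{n_L}-Tw\|\le5k^52^{-L}\mu$.

**Proof.** Within the block,

$$Bx_n=\tfrac12Bx_{n-1}+\tfrac12BAx_{a(n)}.\tag{3}$$

Let $g_r:=Bx_{n_r-1}$. Applying (3) $L$ times gives

$$g_r=2^{-L}Bx_{n_{r-1}}+\theta'By+(1-2^{-L}-\theta')Bu.\tag{4}$$

The next step gives

$$x_{n_r}=\tfrac12g_r+\tfrac12Ax_{n_{r-1}},\qquad Ax_{n_r}=\tfrac12Ag_r+\tfrac12Ax_{n_{r-1}}.\tag{5}$$

We claim that $x_{n_r}$ and $Ax_{n_r}$ have norms at most $2k^3\mu$. This is true for $r=0$. If it holds for $r-1$, then (4) yields

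$$\|g_r\|\le2^{-L}\cdot2k^4\mu+k^2\mu\le2k^2\mu,$$

and (5) gives the claim for $r$. In particular, (i) holds.

Using (4) again,

$$g_r-Bw=2^{-L}Bx_{n_{r-1}}-(\theta-\theta')By-(2^{-L}-\theta+\theta')Bu.$$

This has norm at most $2^{-L}(2k^4+k^2)\mu$. Hence $\|Ag_r-Tw\|\le3k^52^{-L}\mu$, and (ii) follows from (5) by induction. Finally, $\|y-Tw\|\le2k^3\mu$, so (ii) implies (iii). □

**Lemma 8** Let $k\ge1$, $\rho>1$, $\varepsilon>0$ and $N\ge1$. There are $N'>N$ and indices $a(n)\in\{N,\dots,n-1\}$ for $N<n\le N'$, depending only on $k,\rho,\varepsilon,N$, with the following property. Suppose $T$ is Abel bounded, $\|A\|,\|B\|,K(T)\le k$, and $b(n)=n-1$. Then, with $u:=Ax_N$,

(i) $\|Ax_{N'}-Z_\rho u\|\le\varepsilon\|x_N\|$;

(ii) for $N<n\le N'$ there is $G_n\in\mathcal Z$ such that $\|Ax_{a(n)}-G_nu\|\le\varepsilon\|x_N\|$.

**Proof.** Take $m,h$ from Lemma 6 with tolerance $\varepsilon/(2k)$, and then take $\theta_1,\dots,\theta_J$ from Theorem 4. Put $y_j:=Y_j(T)u$, so that

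$$y_0=u,\qquad y_j=T\big((1-\theta_j)u+\theta_jy_{j-1}\big).$$

By those two results, $y_J$ lies within $\frac\varepsilon2\|x_N\|$ of $Z_\rho u$. Likewise, every convex combination of $y_0,\dots,y_J$ lies within $\frac\varepsilon2\|x_N\|$ of some $Gu$ with $G\in\mathcal Z$.

Starting at time $N$, run the $\theta_1$-block, the $\theta_2$-block, and so on up to the $\theta_J$-block. Use the anchor $N$ and the same $L$ throughout, with $2^L\ge2k^2$. The $j$th block ends at time $N^{(j)}:=N+jL(L+1)$. Put $N':=N^{(J)}$.

By Lemma 7(i), $\|x_{N^{(j)}}\|\le(2k^3)^j\|x_N\|$. So every error in Lemma 7(ii) and (iii) is at most

$$\eta:=5k^52^{-L}(2k^3)^J\|x_N\|.$$

Let $\delta_j:=\|Ax_{N^{(j)}}-y_j\|$. Then $\delta_0=0$, and Lemma 7(iii) gives $\delta_j\le k^2\delta_{j-1}+\eta$. Consequently,

$$\delta_j\le k^2\delta_{j-1}+\eta\le Jk^{2J}\eta,\qquad 1\le j\le J.$$

In the $j$th block, $a(n)$ is either $N$ or one of that block's times $n_0,\dots,n_{L-1}$. In the first case, $Ax_{a(n)}=y_0$. In the second, Lemma 7(ii) places $Ax_{a(n)}$ within $k^2\delta_{j-1}+\eta$ of the segment $[y_{j-1},y_j]$. Both assertions follow once $L$ is so large that $5Jk^{2J+5}(2k^3)^J2^{-L}\le\varepsilon/2$. □

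## 4. The main result

We define the *universal schedule* as follows. Put $b(n):=n-1$ for all $n$, $a(2):=0$ and $N_0:=2$. For $k=1,2,\dots$, apply Lemma 8 with this $k$ and with

$$\rho_k:=2^{k^2},\qquad\varepsilon_k:=2^{-k}k^{-N_{k-1}},\qquad N:=N_{k-1}.$$

Call the resulting final time $N_k$. Since $a(n)\ge N_{k-1}$ for $N_{k-1}<n\le N_k$, this is a schedule. It does not depend on $X$, $A$ or $B$.

**Theorem 9** For bounded linear idempotents $A,B$ on a Banach space $X$, the following are equivalent:

(i) there is a schedule for which $(x_n)$ converges weakly for all $x_0,x_1$;

(ii) for the universal schedule, $(x_n)$ converges in norm for all $x_0,x_1$;

(iii) $T$ is Abel ergodic.

The limit in (ii) has the form $\frac12(\bar u+B\bar u)$, where $\bar u\in\ker(I-T)$. If $X$ is reflexive, then (i)–(iii) are also equivalent to each of the following:

(iv) there is a schedule for which $(x_n)$ is bounded for all $x_0,x_1$;

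(v) $T$ is Abel bounded.

**Proof.** The implications (ii)⇒(i)⇒(iv) are clear, and Fact 5 gives (v)⇒(iii) in reflexive spaces. The three remaining implications hold in every Banach space.

*(iv)⇒(v).* By Observation 2 and the uniform boundedness principle, $M:=\sup_n\|p_n(T)\|<\infty$. Fix $t>1$. Since every $p_j(1)$ equals 1, Theorem 3(ii) gives

$$(tI-T)r_n(T)=p_n(t)I-p_n(T),\qquad \|r_n(T)\|\le Mr_n(1)=M\,\frac{p_n(t)-1}{t-1}.$$

By Theorem 3(i), $p_n(t)>M$ for large $n$, and then $p_n(t)I-p_n(T)$ is invertible. Its two factors commute, so $tI-T$ is invertible too, and

$$(t-1)\|(tI-T)^{-1}\|\le M\,\frac{p_n(t)-1}{p_n(t)-M}.$$

The right side tends to $M$ as $n\to\infty$.

*(i)⇒(iii).* We already know that $T$ is Abel bounded. Start from $x_0=x_1=u\in U$, and let $x$ be the weak limit. Then $x=\frac12Bx+\frac12Ax$. Applying $A$ and $B$ gives $Ax=ABx$ and $Bx=BAx$, so $v:=Ax$ satisfies $Tv=v$.

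Because $p_n(1)=1$, the vectors $u-Ax_n=u-p_n(T)u$ lie in $\operatorname{ran}(I-T)$. Their weak limit $u-v$ lies in its closure, and Fact 5 applies.

*(iii)⇒(ii).* Fix an integer $k_0\ge\max\{1,\|A\|,\|B\|,K(T)\}$, and put $c:=\max\{\|x_0\|,\|x_1\|\}$. Since $\|x_n\|\le k_0^nc$, we have $\varepsilon_k\|x_{N_{k-1}}\|\le2^{-k}c$ for $k>k_0$. By Lemma 8(i), the vectors $u_k:=Ax_{N_k}$ satisfy

$$u_k=Z_{\rho_k}u_{k-1}+e_k,\qquad\|e_k\|\le2^{-k}c,\qquad\forall k>k_0.\tag{6}$$

Put $\Pi_{k,j}:=Z_{\rho_k}\cdots Z_{\rho_{j+1}}$ for $k>j\ge k_0$, and $\Pi_{k,k}:=I$. From $\rho E_\lambda-\lambda E_\rho=(\rho-\lambda)T$ we obtain

$$Z_\rho Z_\lambda=\frac{\rho Z_\rho-\lambda Z_\lambda}{\rho-\lambda},\qquad 1\le\lambda<\rho.$$

By induction, $\Pi_{k,j}$ is a linear combination of $Z_{\rho_{j+1}},\dots,Z_{\rho_k}$ whose coefficients have absolute sum at most

$$\prod_{l=2}^\infty\frac{\rho_l+\rho_{l-1}}{\rho_l-\rho_{l-1}}=\prod_{l=2}^\infty\frac{1+2^{1-2l}}{1-2^{1-2l}}<\infty.$$

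Thus the operators $\Pi_{k,j}$ are uniformly bounded. For fixed $j$ and $v\in U$, it follows that

$$\Pi_{k,j}v-Qv=\Pi_{k-1,j}(Z_{\rho_k}v-Qv)\to0\quad\text{as }k\to\infty.$$

Solving (6) and using dominated convergence, we find

$$u_k=\Pi_{k,k_0}u_{k_0}+\sum_{j=k_0+1}^k\Pi_{k,j}e_j\ \longrightarrow\ \bar u:=Q\Big(u_{k_0}+\sum_{j>k_0}e_j\Big).$$

Every element of $\mathcal Z$ fixes $\bar u$ and has norm at most $k_0$. Hence, for $k>k_0$ and $N_{k-1}<n\le N_k$, Lemma 8(ii) gives

$$\|Ax_{a(n)}-\bar u\|\le2^{-k}c+k_0\|u_{k-1}-\bar u\|.$$

So $Ax_{a(n)}\to\bar u$. Equation (3) then shows that $Bx_n\to B\bar u$, and finally

$$x_n=\tfrac12Bx_{n-1}+\tfrac12Ax_{a(n)}\to\tfrac12(B\bar u+\bar u).\qquad\square$$

**Remark 10** The limit is the midpoint of a cycle $\bar u\mapsto B\bar u\mapsto AB\bar u=\bar u$ of the alternating method. It belongs to $U\cap V$ whenever $\ker(I-T)=U\cap V$, as is the case for orthogonal projections.

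**Remark 11** In finite dimensions, condition (v) says that $AB$ has no real eigenvalue greater than 1, and that the eigenvalue 1, if present, is semisimple. The universal schedule copes with all other eigenvalues, however large, without knowing them.

## 5. Examples, and how long the delays must be

Idempotence places no restriction on $T$.

**Observation 12** Let $R$ be any bounded operator on a Banach space $X_0$. On $X=X_0\oplus X_0$, the operators

$$A:=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad B:=\begin{bmatrix}R\\I\end{bmatrix}\begin{bmatrix}I&I-R\end{bmatrix}$$

are idempotents, and $T=R$ on $U=X_0\oplus\{0\}$.

**Example 13** Take $X_0=\mathbb R$ and $R=-5$. Write $Ax=(p,0)$ and $Bx=q\,(-5,1)$. Then $(p,q)$ are coordinates on $\mathbb R^2$, and they obey the recursion (1) with $z=-5$. Von Neumann's method plainly diverges. Now let $b(n)=n-1$.

- If $a(n)=n-1$, the iteration matrix has eigenvalues $\frac12(1\pm i\sqrt5)$, which lie outside the unit circle.
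- If $a(n)=n-2$, as in Fact 1, the characteristic equation is $(2\lambda-1)(2\lambda^2-1)=-5$. It has a root less than $-1$.
- If $a(n)=n-1$ for even $n$ and $a(n)=n-2$ for odd $n$, then two steps starting from an odd time act by $\frac14\begin{bmatrix}-3&-5\\3&1\end{bmatrix}$. Its eigenvalues have modulus $\sqrt3/2$.

So each constant delay produces unbounded orbits, whereas alternating them makes every orbit tend to 0.

**Example 14** In infinite dimensions the spectrum does not decide convergence. Let $(\mathcal Vf)(\xi):=\int_0^\xi f$ on $L^2[0,1]$. Both $I-\mathcal V$ and $I+\mathcal V$ have spectrum $\{1\}$. Put $r:=1/(t-1)$.

If $T=I-\mathcal V$, then $(t-1)(tI-T)^{-1}=(I+r\mathcal V)^{-1}$. This has norm at most 1, because $\operatorname{Re}\langle\mathcal Vf,f\rangle=\frac12|\int_0^1f|^2\ge0$. Hence the universal schedule converges.

If $T=I+\mathcal V$, then $(t-1)(tI-T)^{-1}$ maps the constant function 1 to $e^{r\xi}$. Hence every schedule has an unbounded orbit.

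The delays of the universal schedule are at times comparable to $n$. To show that no smaller power of $n$ will do, we use a classical inequality; see [3, Chapter 5].

**Fact 15 (A. A. Markov)** If $g$ is a real polynomial of degree at most $n$ and $|g|\le M$ on $[-1,0]$, then $|g'(0)|\le2n^2M$.

**Theorem 16** Let $0\le\gamma<1$. There are bounded idempotents $A,B$ on a separable complex Hilbert space such that $T$ is Abel ergodic, but every schedule whose delays are $O(n^\gamma)$ has an unbounded orbit.

**Proof.** Choose an integer $d$ with $2/d<1-\gamma$, and let

$$\Sigma:=\{1+\zeta:\zeta^d\in[-1,0]\}.$$

This is a star of $d$ segments issuing from 1, each making an angle of at least $\pi/d$ with $[1,\infty)$. By Observation 12, we may take for $T$ a diagonal operator on $\ell^2$ whose entries form a dense subset of $\Sigma$. For $t>1$ we have $\operatorname{dist}(t,\Sigma)\ge(t-1)\sin(\pi/d)$. Thus $T$ is Abel bounded, and it is Abel ergodic by Fact 5.

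Suppose that some schedule has delays at most $\kappa n^\gamma$ and only bounded orbits. As in the proof of Theorem 9, $M:=\sup_n\|p_n(T)\|<\infty$. Hence $|p_n|\le M$ on $\Sigma$. We estimate $p_n'(1)$ in two ways.

For the upper bound, write

$$p_n(z)=\sum_j\pi_jz^j,\qquad p_n(1+\zeta)=\sum_lc_l\zeta^l,\qquad g(\xi):=\sum_lc_{ld}\,\xi^l.$$

Then $g(\zeta^d)=\frac1d\sum_{\omega^d=1}p_n(1+\omega\zeta)$, so $|g|\le M$ on $[-1,0]$. Fact 15 and Jensen's inequality give

$$2n^2M\ge c_d=\sum_j\pi_j\binom jd\ge\sum_j\pi_j\frac{(j-d)_+^d}{d!}\ge\frac{(p_n'(1)-d)_+^d}{d!}.$$

Therefore $p_n'(1)=O(n^{2/d})$.

For the lower bound, put $\nu_n:=q_n'(1)\ge0$. Differentiating (1) shows that $p_n'(1)=\nu_n+\frac12$ for $n\ge2$. Whenever $a(n)\ge2$, it also gives

$$\nu_n=\tfrac12\nu_{a(n)}+\tfrac12\nu_{b(n)}+\tfrac14\ge\min\{\nu_{a(n)},\nu_{b(n)}\}+\tfrac14.$$

Start from a large $n$ and pass repeatedly to an index attaining this minimum. Each passage lowers the index by at most $\kappa n^\gamma$. So at least $n^{1-\gamma}/(2\kappa)$ passages occur before the index falls below $n/2$, and

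$$p_n'(1)\ge\frac{n^{1-\gamma}}{8\kappa}.$$

Since $2/d<1-\gamma$, the two bounds contradict each other. □

## 6. Conclusion

The strength of delays as a summation method for two idempotents was determined in three steps.

**Step 1** The divided differences of the generating polynomials are nonnegative combinations of those same polynomials. Hence no schedule can do better than Abel summation.

**Step 2** Euler's method approximates an Abel mean by a polynomial, and all stages of Horner's scheme for that polynomial stay near convex combinations of Abel means.

**Step 3** Binary expansions turn Horner's scheme into a list of delays. Joining these lists gives one schedule that is as strong as Abel summation.

Two questions remain open. For a given Abel ergodic $T$, how slowly may the delays grow? And is there a strongest schedule for three or more idempotents, where the iterates are no longer described by polynomials in one operator?
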